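# HIGH DIMENSIONAL MULTIPLICATIVE MODELS WITHOUT SPARSITY: EXACT LIMITS OF ESTIMATION FOR STOCHASTIC DISCOUNT FACTOR AND TREATMENT EFFECT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper determines what $n$ observations reveal about functionals of a latent weight defined by $K$ multiplicative moment conditions, when nothing is sparse and the data have an unknown, well conditioned sub-Gaussian law. For prices under the minimum entropy stochastic discount factor, and for treatment effects under a logistic propensity score, uniformly consistent estimation is possible if and only if $K\le n^{1+o(1)}$. A polynomial time estimator attains the rate $n^{-c/\log(2+K/n)}$, and the rate $n^{-1/2}$ if $K\le cn$. Beyond the threshold we find the exact limit of the minimax risk. It is a step function of $\log K/\log n$ with infinitely many steps. If $n^{1+1/m}\ll K\ll n^{1+1/(m-1)}$, the functional is asymptotically partially identified, and its sharp identified set is determined by the moments indexed by trees with at most $m$ vertices.

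## 1. Introduction

1.1. **Motivation.** Many economic quantities are averages under a weight that is known only through moment conditions. Let $Z=(g,r,h)$ be observable, with $g,r\in\mathbb R^K$ and $h\in\mathbb R$. Qiu and Otsu (2022) study the model

$$\mathbb E[\omega g]=\mathbb E[r],\qquad \theta=\mathbb E[\omega h],\tag{1}$$

and recover the weight by information projection, which gives $\omega=\exp(\lambda_*'g)$. We take this to be the definition of $\omega$. The case of main interest is $K>n$.

**Example 1** (Stochastic discount factor)**.** Let $X\in\mathbb R^K$ be excess returns and $Y$ a payoff. Set $g=(1,X')'$, $r=(1,0')'$ and $h=Y$. Then $\omega$ is the minimum entropy stochastic discount factor (SDF), and $\theta$ is the forward price of $Y$. □

**Example 2** (Treatment effect)**.** Let $D$ indicate treatment, with propensity score $\pi(X)=1/\{1+\exp((1,X')\lambda_*)\}$. Set $g=D(1,X')'$, $r=(1-D)(1,X')'$ and $h=DY$. Under unconfoundedness, the mean outcome under treatment is $\mathbb E[DY/\pi(X)]=\mathbb E[h]+\mathbb E[\omega h]$. In this example $\theta$ denotes this sum. The outcome regression is unrestricted. □

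For $K>n$, Qiu and Otsu assume that $\lambda_*$ is approximately sparse. This assumption is disputed in asset pricing (Kozak, Nagel and Santosh, 2020), yet the problem looks hopeless without it. If $K\ge n$ and returns have a density, the sample contains an arbitrage, so no positive weights satisfy the sample moment conditions. Even for $X\sim N(\mu,I)$, the weight cannot be estimated consistently unless $K=o(n)$.

We show that $\theta$ can nevertheless be estimated, and find exactly where this stops. It is estimable at a polynomial rate for every bounded ratio $K/n$, and consistently whenever $K\le n^{1+o(1)}$ (Theorem 1). For larger $K$, the sample reveals a finite list of moments and, in the worst case, nothing else (Theorem 2). This yields the exact limit of the minimax risk and the sharp identified set (Theorem 3).

1.2. **Methodology.** For a measure $Q$, consider the ridge penalized projection and its price:

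$$(1-z)\lambda+z\int(e^{\lambda'g}g-r)\,dQ=0,\qquad f(z,Q)=z\int e^{\lambda'g}h\,dQ.\tag{2}$$

At the true law $\mathbb P$ we have $f(1,\mathbb P)=\mathbb E[\omega h]$. At $z=0$, where the penalty is infinite, the Taylor coefficients of $f$ are polynomials in $Q$, so they have unbiased estimators. We estimate these coefficients and continue analytically to $z=1$.

Write $[u^j]F$ for the coefficient of $u^j$ in $F$. For $\epsilon>0$ and an integer $1\le M\le n$, let

$$\phi(u)=-\epsilon\log\{1-(1-e^{-1/\epsilon})u\},\qquad \mathcal A_MF=\sum_{j=0}^M[u^j]F(\phi(u)),\qquad \nu_i=\mathcal A_M\{z^i(1-z)^{1-i}\}.$$

Split the sample into $M$ blocks of size $\lfloor n/M\rfloor$, with empirical measures $\mathbb P_1,\dots,\mathbb P_M$. Starting from $e_\emptyset=1$, define recursively for nonempty $S\subseteq\{1,\dots,M\}$

$$\lambda_S=\sum_{j\in S}\mathbb P_j\big[r\,\mathbb I\{|S|=1\}-e_{S\setminus j}(g)g\big],\qquad e_S(g)=\sum_{S_1\subseteq S:\ \min S\in S_1}(\lambda_{S_1}'g)\,e_{S\setminus S_1}(g).$$

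Our estimator is

$$\hat\theta=\sum_{S\ne\emptyset}\nu_{|S|}\frac{(M-|S|)!}{M!}\sum_{j\in S}\mathbb P_j[e_{S\setminus j}(g)h].\tag{3}$$

It needs no optimization and $O(nK2^M+n3^M)$ arithmetic operations. This is polynomial because we take $M=O(\log n)$.

Section 2 analyzes (3). Section 3 describes the information in the sample for larger $K$. Section 4 applies both to the examples. Proofs are in the Appendix.

1.3. **Related literature.** Under sparsity, Bradic, Chernozhukov, Newey and Zhu (2019), Wang and Shah (2020), and Liu, Wang and Wang (2023) obtain $\sqrt n$-consistency with only one sparse nuisance function. Without sparsity, Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) estimate treatment effects when $K\asymp n$. For $K>n$ they use a known covariance matrix and a design that is Gaussian or satisfies universality conditions. Higher order bias corrections (Robins, Li, Tchetgen and van der Vaart, 2008) allow general designs. For instance, Chang and Kuchibhotla (2026) obtain asymptotic normality for linear projections when $K\log^2n=o(n)$.

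The closest work is Kong and Valiant (2018), who follow Verzelen and Gassiat (2018). They estimate explained variance with $n\ll K$ by polynomial approximation and unbiased estimation, and prove Gaussian lower bounds with matching exponents. We borrow this strategy. With unknown covariance, their results cover linear models with independent components and logistic models with Gaussian covariates, and they leave other loss functions open. Hong, Li and Pan (2026) estimate the maximal Sharpe ratio when $K>n$. These targets all reduce to first and second moments. The information projection depends on the whole distribution, and we determine the limiting risk itself.

Several tools come from elsewhere. The map $\phi$ is from Barvinok (2016), and the recursion over subsets is color coding (Alon, Yuster and Zwick, 1995). The variance bound uses the inversion formula of Good (1960) and a standard decoupling device (de la Peña and Giné, 1999). The proof of Theorem 2 adapts the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Montanari and Wein (2022) show that trees suffice among low degree polynomials in rank one matrix estimation. Theorem 2 concerns a different regime and applies to all procedures.

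**Notation.** Observations are independent and identically distributed. We write $|\cdot|$ for the Euclidean or Frobenius norm, or for cardinality. Also $\|\cdot\|$ is the operator norm, $\|\cdot\|_p$ the $L^p$ norm, and TV the total variation distance. A prime denotes transposition without conjugation. Let $(M)_k=M!/(M-k)!$, and let $\mathcal W_n(N)$ be the $n\times n$ Wishart law with $N$ degrees of freedom and identity scale. Unless stated otherwise, $c,C>0$ depend only on the constant $B$ below and may change from line to line.

## 2. Nearly linear dimensional case

We impose the following condition.

**Condition D.** For all unit vectors $v$ and $p\ge2$, both $\|v'g\|_p$ and $\|v'r\|_p$ are at most $B\sqrt p$. Also $\|h\|_4\le B$, $\mathbb E[gg']\succeq B^{-1}I$, and $\mathbb E[e^{\lambda_*'g}g]=\mathbb E[r]$ for some $\lambda_*$ with $|\lambda_*|\le B$.

The coordinates of $g$ need not be independent, and $h$ may depend on $g$ in any way. Condition D does exclude pervasive factors, unless returns are first normalized by a matrix that is correct up to bounded condition number. It is not nested with the conditions of Qiu and Otsu, who allow series bases that are not uniformly sub-Gaussian.

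**Theorem 1.** Suppose Condition D holds. There is $\epsilon=\epsilon(B)>0$ such that, for all $n$, $K$ and $1\le M\le n$,

$$\mathbb E(\hat\theta-\theta)^2\le Ce^{-cM}+\frac Cn\sum_{k=0}^{M-1}\Big\{\frac{C(K+M^2)}n\Big\}^k.\tag{4}$$

In particular, the following hold for $n\ge C$.

**(i):** If $M=1+\lfloor c\log n/\log(2+K/n)\rfloor$, then $\mathbb E(\hat\theta-\theta)^2\le Cn^{-c/\log(2+K/n)}$.

**(ii):** If $K\le cn$ and $M=\lceil C\log n\rceil$, then $\mathbb E(\hat\theta-\theta)^2\le C/n$.

The first term of (4) reflects that the ridge path is analytic in a neighborhood of $[0,1]$ whose size does not depend on $K$. The main difficulty is the second term. The $k$-th order part of $\hat\theta$ is a sum over trees, and bounding them one at a time loses a factor $k^{O(k)}$. That loss would destroy both part (ii) and the polynomial rate for bounded $K/n$. Lemma 2 avoids it by using the multiplicative form of the weight.

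## 3. Polynomially high dimensional case

We now ask what the sample reveals when $K$ exceeds $n$ by a power of $n$. Let each observation be $(X,L)$, where the label $L$ takes values in a fixed finite set.

**Condition G.** $|\mathbb EX|\le B$, $\operatorname{Var}(X)\succeq B^{-1}I$, and $\mathbb E\exp\{v'(X-\mathbb EX)\}\le\exp(B|v|^2/2)$ for all $v$.

Let $T$ be a tree with $|T|$ vertices, each vertex $i$ carrying a label $\ell_i$. For independent $(X_i,L_i)\sim P$, define the *tree moment*

$$t_T(P)=\mathbb E\Big[\prod_{i\in T}\mathbb I\{L_i=\ell_i\}\prod_{\text{edges }ij}X_i'X_j\Big].$$

Let $t^{(m)}(P)$ be the finite vector of tree moments with $|T|\le m$.

A law $P$ in dimension $d$ can be hidden in dimension $K$. For an orthogonal matrix $O$, let $P^{K,O}$ be the law of $(O(X',\zeta')',L)$, where $\zeta\sim N(0,I_{K-d})$ is independent of $(X,L)$. In Example 1, this adds assets with no risk premium and repackages the market. Let $\bar P_{n,K}$ be the law of $n$ observations from $P^{K,O}$ when $O$ is drawn once from Haar measure.

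**Theorem 2.** Fix $m\ge1$.

**(i):** There is an estimator $\hat t$ such that $\mathbb E|\hat t-t^{(m)}(P)|^2\le C_m(n^{-1}+K^{m-1}/n^m)$ for all $n\ge m$ and all laws $P$ in dimension $K$ that satisfy Condition G.

**(ii):** Let $P^0,P^1$ be fixed finite dimensional laws that satisfy Condition G, with $t^{(m)}(P^0)=t^{(m)}(P^1)$. If $n\to\infty$ and $K^m/n^{m+1}\to\infty$, then

$$\mathrm{TV}(\bar P^0_{n,K},\bar P^1_{n,K})\to0.$$

Consider therefore the regime

$$K^{m-1}/n^m\to0,\qquad K^m/n^{m+1}\to\infty.\tag{5}$$

If the vectors $t^{(m)}$ of two hidden laws differ, the laws can be told apart with vanishing error. Otherwise no test is asymptotically better than a coin toss. The two laws need not be close or Gaussian, and they may be mutually singular.

## 4. Theoretical application: Stochastic discount factor and treatment effect

Fix $B\ge4$ and either example. Let $\mathcal P_K$ be the class of laws in that example such that $X\in\mathbb R^K$ satisfies Condition G, $|\lambda_*|\le B$, and $Y\in\{0,1\}$. The label is $L=Y$ in Example 1 and $L=(D,DY)$ in Example 2. The minimax risk is

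$$R_{n,K}=\inf_{\tilde\theta}\sup_{P\in\mathcal P_K}\mathbb E|\tilde\theta-\theta(P)|.$$

Allowing $Y\in[0,1]$ would not change $R_{n,K}$, since replacing $Y$ by a Bernoulli$(Y)$ draw preserves $\theta$. Define

$$\Theta_m(t)=\Big\{\theta(P):P\in\bigcup_d\mathcal P_d,\ t^{(m)}(P)=t\Big\},\qquad\rho_m=\frac12\sup_t\operatorname{diam}\Theta_m(t).$$

These objects involve neither $n$ nor $K$. The proof shows that one dimension $d$, depending only on $m$, suffices in the union.

**Theorem 3.** Fix $m\ge1$ and suppose (5) holds.

**(i):** $R_{n,K}\to\rho_m$, and $c\,8^{-m}\le\rho_m\le Ce^{-cm}$.

**(ii):** There is a confidence set whose coverage tends to one uniformly over $\mathcal P_K$. Along any sequence in $\mathcal P_K$ with $t^{(m)}=t$, it converges in probability to $\Theta_m(t)$ in Hausdorff distance.

**(iii):** Consider any confidence set with uniform asymptotic coverage $1-\alpha$ over $\mathcal P_K$, and fix $P\in\mathcal P_d$. Under $\bar P_{n,K}$, the set contains each given point of $\Theta_m(t^{(m)}(P))$ with probability at least $1-\alpha-o(1)$.

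Thus $\Theta_m(t)$ is the sharp identified set under (5). For $K=n^a$, the limiting risk is constant between consecutive points of $a=2,\frac32,\frac43,\dots$. Infinitely many of these points are jumps, since $\rho_m$ is positive and tends to zero. We do not evaluate the limit at the jumps. The bounds on $\rho_m$ also show that the exponent in Theorem 1 (i) has the right order in this regime.

**Corollary 1.** In both examples, $R_{n,K}\to0$ if and only if $\limsup\log K/\log n\le1$. The same holds if $\operatorname{Var}(X)=I$ is known.

This is also the threshold for the average treatment effect. For sufficiency, estimate the mean of each arm. For necessity, set the untreated outcome to zero.

The second statement separates the information projection from linear methods. If $\operatorname{Var}(X)=I$, the minimum variance SDF of Hansen and Jagannathan (1991) is $1-\mu'(X-\mu)$, where $\mu=\mathbb EX$. Its prices are functions of $t^{(2)}$, so they are estimable for $K=o(n^2)$. For the minimum entropy SDF, knowing the covariance does not move the threshold.

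## Appendix A. Proofs for nearly linear dimensional case

**Notation.** Take $\varrho$, $\mathcal U$ and $\Lambda$ from Lemma 1, and set $\epsilon=\varrho/2$. Let $\theta_M(Q)=\mathcal A_Mf(\cdot,Q)$.

### A.1. Proof of Theorem 1.

First, we bound the bias. Note that $\phi(0)=0$ and $\phi(1)=1$. Put $\beta=(1-e^{-1-1/\epsilon})/(1-e^{-1/\epsilon})>1$. For $|u|\le\beta$, we have $-\epsilon\log2\le\operatorname{Re}\phi(u)\le1+\epsilon$ and $|\operatorname{Im}\phi(u)|\le\pi\epsilon/2$, so $\phi(u)\in\mathcal U$. For a possibly random holomorphic $F$ on $\mathcal U$, Cauchy's formula on $|u|=\beta$ and Minkowski's inequality give

$$\|\mathcal A_MF\|_2+\beta^M\|\mathcal A_MF-F(1)\|_2\le C\sup_{z\in\mathcal U}\|F(z)\|_2.\tag{6}$$

The function $\Upsilon(z,b)=z\mathbb E[e^{\Lambda(z,b)'g}h]$ is holomorphic and bounded by $C$, and $f(z,\mathbb P)=\Upsilon(z,0)$. Hence $|\theta_M(\mathbb P)-\theta|\le C\beta^{-M}$.

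Next, we decompose $\hat\theta$. Write (2) as $\lambda=\frac z{1-z}\int(r-e^{\lambda'g}g)dQ$. Iterating gives the formal expansion

$$f(z,Q)=\sum_{i\ge1}z^i(1-z)^{1-i}\int H_i\,dQ^{\otimes i},$$

where the $H_i$ are symmetric polynomial kernels that are linear in the $h$'s. Thus $\theta_M(Q)=\sum_{i\le M}\nu_i\int H_i\,dQ^{\otimes i}$.

In Section 1.2, $\lambda_S$ and $e_S$ are the coefficients of $\prod_{j\in S}w_j$ in $\lambda$ and $e^{\lambda'g}$ when $\frac z{1-z}Q=\sum_jw_j\mathbb P_j$. Therefore

$$\hat\theta=\sum_{i=1}^M\nu_i\binom Mi^{-1}\sum_{|S|=i}\int H_i\prod_{j\in S}d\mathbb P_j.$$

Substitute $\mathbb P_j=\mathbb P+(\mathbb P_j-\mathbb P)$. A given $k$-set lies in a fraction $(i)_k/(M)_k$ of the $i$-sets, so

$$\hat\theta-\theta_M(\mathbb P)=\sum_{k=1}^M\frac1{(M)_k}\sum_{|S|=k}\int U_k\prod_{j\in S}d(\mathbb P_j-\mathbb P),$$

where $U_k(Z_1,\dots,Z_k)=[w_1\cdots w_k]\,\theta_M(\mathbb P+\sum_iw_i\delta_{Z_i})$. Terms with different $S$ are centered and orthogonal. Hence $\mathbb E\hat\theta=\theta_M(\mathbb P)$ and

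$$\operatorname{Var}(\hat\theta)\le\sum_{k=1}^M\frac{\|U_k\|_2^2}{k!\,(M)_k\lfloor n/M\rfloor^k}.\tag{7}$$

We now bound $U_k=\mathcal A_Md_k$, where $d_k(z)=[w_1\cdots w_k]f(z,\mathbb P+\sum_iw_i\delta_{Z_i})$. For this perturbed measure, (2) becomes

$$\lambda=\Lambda(z,b),\qquad b=z\sum_iw_i(r_i-e^{\lambda'g_i}g_i),\qquad f=\Upsilon(z,b)+z\sum_iw_ie^{\lambda'g_i}h_i.$$

By the implicit function theorem at $w=0$, these equations extend $d_k$ holomorphically to $\mathcal U$.

Give each term $w_ir_i$ a separate variable. Then $d_k(z)$ is a sum of $2^k$ coefficients, one for each way of choosing one of the two variables for every $i$. Each is $z^k$ times a coefficient of the form in Lemma 2, with $(x_i,y_i,\eta_i)$ equal to $(g_i,-g_i,h_i)$ or $(0,r_i,0)$. Lemma 2 and (6) yield

$$\|U_k\|_2^2\le C^k\{k(K+M^2)\}^{k-1}.$$

Insert this in (7), and use $k^k\le e^kk!$, $(M)_k\ge(M/e)^k$ and $M\lfloor n/M\rfloor\ge n/2$. This proves (4).

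Finally, if $c$ is small, the choice of $M$ in (i) makes the sum in (4) at most $M\sqrt n$, which gives (i). Under (ii), the sum is at most $2$ and $e^{-cM}\le1/n$. □

### A.2. Lemmas.

**Lemma 1.** Under Condition D, there is $\varrho=\varrho(B)\in(0,1)$ with the following property. Let $\mathcal U$ be the open complex $\varrho$-neighborhood of $[0,1]$. On $\mathcal U\times\{b\in\mathbb C^K:|b|<\varrho\}$ there is a holomorphic $\Lambda$ with $|\Lambda|\le B+1$, $\Lambda(0,0)=0$, $\Lambda(1,0)=\lambda_*$, and

$$(1-z)\Lambda+z\mathbb E[e^{\Lambda'g}g-r]=b.$$

**Lemma 2.** Let $\Lambda$ and $\Upsilon$ be holomorphic maps from $\{|b|<\varrho\}$ to $\mathbb C^K$ and $\mathbb C$, bounded by $C$. Let $(x_i,y_i,\eta_i)$, $1\le i\le k$, be independent triples. Suppose $x_i,y_i$ satisfy the moment bound imposed on $g$ in Condition D, and $\|\eta_i\|_4\le B$. Define $a(w)$ near $w=0$ by $a_i=w_i\exp\{x_i'\Lambda(b)\}$, where $b=\sum_ja_jy_j$. Then

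$$\Big\|[w_1\cdots w_k]\Big\{\Upsilon(b)+\sum_ia_i\eta_i\Big\}\Big\|_2\le C^k\{k(K+k^2)\}^{(k-1)/2}.$$

**Proof of Lemma 1.** The map $\Psi(\lambda)=\mathbb E[e^{\lambda'g}g-r]$ is entire. By Hölder's inequality, $\Psi$ and its first two derivatives have norm at most $C$ on $|\lambda|\le B+1$. For real $|\lambda|\le B$ and a real unit vector $v$,

$$\mathbb E[e^{\lambda'g}(v'g)^2]\ge\{\mathbb E(v'g)^2\}^2/\mathbb E[e^{-\lambda'g}(v'g)^2]\ge c.$$

For $t\in[0,1]$, let $\lambda_t$ minimize the strictly convex function $(1-t)|\lambda|^2/2+t\mathbb E[e^{\lambda'g}-\lambda'r]$. Comparison with its value at $\lambda_*$ gives $|\lambda_t|\le B$. So its Hessian $N_t$ at $\lambda_t$ satisfies $N_t\succeq cI$.

It follows that, for small constants $c$ and $\varrho$, the map

$$\lambda\mapsto\lambda-N_t^{-1}\{(1-z)\lambda+z\Psi(\lambda)-b\}$$

is a contraction of the complex ball $|\lambda-\lambda_t|\le c$ whenever $|z-t|<\varrho$ and $|b|<\varrho$. Its fixed point is holomorphic in $(z,b)$ and real for real $(z,b)$. By strict convexity, the branches for different $t$ agree when $z\in[0,1]$ and $b$ is real. Hence they agree on their whole overlap. □

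**Proof of Lemma 2.** Let $b_I=\sum_{j\in I}a_jy_j$ and $b_{-i}=b-a_iy_i$. Write $\equiv$ for equality of power series modulo the squares of the variables.

Since $w_i$ divides $a_i$, replacing $x_i'\Lambda(b)$ by $u_i(a)=x_i'\Lambda(b_{-i})$ does not change $a(w)$ modulo squares. For the system $a_i=w_ie^{u_i(a)}$ and any power series $F$, the formula of Good (1960) states

$$[w_1\cdots w_k]F(a(w))=[a_1\cdots a_k]\,F(a)\,e^{\sum_iu_i(a)}\det(I-N),\qquad N_{ij}=a_i\frac{\partial u_i}{\partial a_j}.\tag{8}$$

This is the change of variables $w_i=a_ie^{-u_i(a)}$ in Cauchy's integral.

We apply (8) to $F=\Upsilon(b)-\Upsilon(0)+\sum_ia_i\eta_i$. With $\Gamma(b)=\int_0^1\nabla\Upsilon(sb)ds$, we have

$$F\equiv F_1:=\sum_ia_i\{\eta_i+y_i'\Gamma(b_{-i})\}.$$

Also $\sum_iu_i\equiv\sum_ix_i'\Lambda(0)+V$, where

$$V=2^{1-k}\sum_{I\subseteq\{1,\dots,k\}}\Big(\sum_{i\notin I}x_i\Big)'\{\Lambda(2b_I)-\Lambda(0)\}.$$

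To check this, fix a nonempty $S$ and $i\notin S$. There are $2^{k-|S|-1}$ sets $I\supseteq S$ that omit $i$, and doubling $b_I$ multiplies the coefficient of $\prod_{j\in S}a_j$ by $2^{|S|}$.

Make these substitutions in (8). Then replace $\Lambda$, $\nabla\Lambda$ and $\Gamma$ by their Taylor polynomials of degree $k$, and $e^V$ by $\sum_{j\le k}V^j/j!$. The coefficient is unchanged. We bound the resulting polynomial at a fixed point of the torus

$$|a_1|=\dots=|a_k|=\sigma:=c\{k(K+k^2)\}^{-1/2}.$$

Let $\mathbf Y=(y_1,\dots,y_k)$. The usual net argument for sub-Gaussian matrices (Vershynin, 2018, Chapter 4) gives

$$\big\|\,\|\mathbf Y\|\,\big\|_p\le C\sqrt{K+k+p},\qquad\big\|\,|A'x_i|\,\big\|_p\le C\|A\|\sqrt{k+p}\tag{9}$$

for any fixed matrix $A$ with at most $k$ columns. Since $|b_I|\le\sigma\sqrt k\|\mathbf Y\|$, a small $c$ ensures $\||b_I|\|_p\le\varrho/8$ for $p\le24k^2$. By Cauchy's estimates, the homogeneous parts of degree $j$ of $\Lambda$, $\nabla\Lambda$ and $\Gamma$ have norm at most $C(2|b|/\varrho)^j$. Summing a geometric series shows that the three Taylor polynomials, evaluated at $b_I$ or $2b_I$, have norms bounded by $C$ in $L^{24k}$.

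In each term of $F_1$, $V$ and the $i$-th row of $N$, the leading random vector is independent of the factor it multiplies. Conditioning on that factor gives the following bounds.

- $\|F_1\|_4\le Ck\sigma$.
- $\|V\|_{12k}\le Ck$, because $\|v'\sum_{i\notin I}x_i\|_p\le C|v|(k+\sqrt{kp})$. Hence $\|\sum_{j\le k}V^j/j!\|_{12}\le e^{Ck}$.
- The $i$-th row $N_i$ has entries $a_ix_i'\nabla\Lambda(b_{-i})y_j$ for $j\ne i$, and $N_{ii}=0$. By (9), $\||N_i|\|_{12k}\le C\sigma\sqrt k\sqrt{K+k}\le C$. Hadamard's and Hölder's inequalities then give $\|\det(I-N)\|_{12}\le C^k$.

Independence also gives $\|\exp\{\sum_ix_i'\Lambda(0)\}\|_{12}\le C^k$. By Hölder's inequality, the product of the four factors has $L^2$ norm at most $C^k\sigma$. Cauchy's formula on the torus bounds the coefficient by $C^k\sigma^{1-k}$ in $L^2$. □

## Appendix B. Proofs for polynomially high dimensional case

**Notation.** In this appendix, constants may also depend on $m$, the label set and, in Part (ii), on $P^0,P^1$. For a rooted tree $T$ with root label $\ell$ and child subtrees $T_1,\dots,T_q$, define recursively

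$$\tau_T=\mathbb E\Big[\mathbb I\{L=\ell\}X\prod_lX'\tau_{T_l}\Big].\qquad\text{Then}\qquad t_T=\mathbb E\Big[\mathbb I\{L=\ell\}\prod_lX'\tau_{T_l}\Big].\tag{10}$$

Also $\tau_T'\tau_{\tilde T}$ is the moment of the tree obtained by joining the two roots. By (10), appending independent standard normal coordinates preserves tree moments. So we may assume that $P^0$ and $P^1$ have the same dimension $d$. Their label probabilities agree, and we discard labels of probability zero.

Let $\delta=\sqrt{n/K}$. The assumption of Part (ii) is $\sqrt n\,\delta^m\to0$.

List the rooted labeled trees with at most $m$ vertices, up to isomorphism, as $1,\dots,J$ in order of nondecreasing size $s_j$. For tree $j$ with root label $\ell$, let $p_j=\mathbb I\{L=\ell\}\prod_ly_l$, where $l$ runs over its child subtrees with multiplicity. Give the variable $y_l$ weight $s_l$. Then $p_j$ has weight $s_j-1$ and involves only $y_1,\dots,y_{j-1}$. The $p_j$ are exactly the monomials $\mathbb I\{L=\ell\}y^\alpha$ of weight less than $m$.

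Let $\xi\sim N(0,I_J)$ be independent of $(X,L)$. Under each of $P^0,P^1$, define random variables $y_j$ as follows. Given $y_1,\dots,y_{j-1}$, let $f_1,\dots,f_j$ be the Gram–Schmidt orthonormalization of $p_1,\dots,p_j$ in $L^2$, and put

$$\beta_j=\mathbb E[Xf_j],\qquad\gamma_{jl}=\mathbb E[\xi_lf_j],\qquad a_j=\delta\Big(\beta_j-\sum_{l<j}\gamma_{jl}a_l\Big),\qquad y_j=a_j'X+\xi_j.\tag{11}$$

At $\delta=0$ we have $y=\xi$, and the Gram matrix of the $p_j$ is nonsingular. So for small $\delta$ the recursion is well defined and has bounded coefficients. Let $A$ be the $J\times d$ matrix with rows $a_j'$. A superscript $0$ denotes a value under $P^0$.

### B.1. Proof of Theorem 2.

**Proof of Part (i).** Assign a separate block of $\lfloor n/m\rfloor$ observations to each vertex of $T$. Average the kernel $H$ defining $t_T$ over all choices of one observation per block. This is unbiased. By the Hoeffding decomposition, its variance is at most $C\sum_{S\ne\emptyset}n^{-|S|}\mathbb E[H_S^2]$, where $H_S$ is $H$ with the vertices outside $S$ integrated out.

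Root $T$ at a vertex of $S$ and compute $H_S$ from the leaves as in (10), omitting the expectation at vertices of $S$. Consider a nonroot vertex that receives vectors $v_1,\dots,v_q$. The vector it passes on has conditional mean square norm at most $C\prod_l|v_l|^2$ if the vertex is outside $S$, and at most $CK\prod_l|v_l|^2$ if it is in $S$. The root returns a scalar with conditional mean square at most $C\prod_l|v_l|^2$. Vectors from different children are independent, so $\mathbb E[H_S^2]\le CK^{|S|-1}$. The bound follows.

**Proof of Part (ii).** We show that, up to vanishing error, the data can be simulated from $n$ independent copies of $(L,y)$ by a rule common to $P^0$ and $P^1$.

Take $n$ independent copies of $(X,L,\xi)$, and denote stacked samples in bold. Let $F_j=(\mathbf X,\boldsymbol\xi_1,\dots,\boldsymbol\xi_j)$. Let $u_1,\dots,u_J\in\mathbb R^n$ be the Euclidean Gram–Schmidt vectors of $\mathbf p_1,\dots,\mathbf p_J$, completed by a fixed rule if degenerate. Note that $u_j$ is a function of $(\mathbf L,\mathbf y_1,\dots,\mathbf y_{j-1})$, and is the same function under both laws. With an independent $W_j\sim\mathcal W_n(K-d-j)$, set

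$$\Pi_j=I-\sum_{l\le j}u_lu_l',\qquad G_j=\Pi_j(F_jF_j'+W_j)\Pi_j,\qquad\mathcal E_j=(\mathbf L,\mathbf y_1,\dots,\mathbf y_j,G_j).$$

Let $\Delta_j$ be the total variation distance between the laws of $\mathcal E_j$ under $P^0$ and $P^1$.

Under $\bar P_{n,K}$, the labels and the Gram matrix of the sample are distributed as $\mathcal E_0$. Given these, the data matrix is uniform on its rotation orbit. So it suffices to prove $\Delta_0\to0$.

**Step 1: $\Delta_{j-1}\le\Delta_j+o(1)$.** Work under either law. Write $F=F_{j-1}$, $u=u_j$, $\Pi=\Pi_j$ and $b=(\beta_j',\gamma_{j1},\dots,\gamma_{j,j-1})'$. Sample moments are within $O_p(n^{-1/2})$ of their expectations, so

$$F'u=\sqrt n\,b+O_p(1),\qquad|F|=O_p(\sqrt n).$$

By Lemma 3 (ii),

$$|F'u|^2-n|b^0|^2=O_p(\sqrt n+n\delta^{m-1})=o_p(\sqrt K).$$

By Lemma 4, applied conditionally on the sample, we may therefore add $(n|b^0|^2-|F'u|^2)uu'$ to $G_{j-1}$ at a cost $o(1)$ in total variation.

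The Bartlett decomposition of $W_{j-1}$ along $u$ gives $\kappa\sim\chi^2_{K-d-j+1}$, $\zeta\sim N(0,I_n)$ and $W_j$, independent of each other and of the sample. In their terms, the blocks $u'Gu$, $\Pi Gu$ and $\Pi G\Pi$ of the modified matrix $G$ are

$$n|b^0|^2+\kappa,\qquad\sqrt\kappa\,\Pi(FF'u/\sqrt\kappa+\zeta),\qquad\Pi(FF'+\zeta\zeta'+W_j)\Pi.$$

Define $\tilde\zeta$ by

$$FF'u/\sqrt\kappa+\zeta=\mathbf Xa_j+\tilde\zeta+\delta\sum_{l<j}\gamma_{jl}^0\mathbf y_l.$$

From (11), $\delta Fb=\mathbf Xa_j+\delta\sum_{l<j}\gamma_{jl}\mathbf y_l$. Hence

$$e:=\tilde\zeta-\zeta=F(F'u/\sqrt\kappa-\delta b)+\delta\sum_{l<j}(\gamma_{jl}-\gamma^0_{jl})\mathbf y_l.$$

This vector is independent of $(\zeta,W_j)$. Since $\sqrt\kappa=\sqrt K+O_p(1)$, we have $F'u/\sqrt\kappa-\delta b=O_p(K^{-1/2})$. Together with Lemma 3 (ii), this gives $|e|=o_p(1)$.

We make two more changes, each at a cost $o(1)$. First, replace $\zeta\zeta'$ by $\tilde\zeta\tilde\zeta'$ in the third block. The difference has norm $o_p(\sqrt n)$, so Lemma 4 applies to $W_j$. Second, replace $\tilde\zeta$, whose conditional law is $N(e,I_n)$, by the independent standard normal vector $\boldsymbol\xi_j$. The blocks become

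$$n|b^0|^2+\kappa,\qquad\sqrt\kappa\,\Pi\Big(\mathbf y_j+\delta\sum_{l<j}\gamma^0_{jl}\mathbf y_l\Big),\qquad G_j.$$

Under both laws, these are the same function of $\mathcal E_j$ and the independent variable $\kappa$. This proves the step.

**Step 2: $\Delta_J\to0$.** The row spaces of $(A,I_J)$ and $(I_d,-A')$ are orthogonal complements in $\mathbb R^{d+J}$. Therefore

$$F_JF_J'=\mathbf y(I+AA')^{-1}\mathbf y'+HH',$$

where $\mathbf y=(\mathbf y_1,\dots,\mathbf y_J)$, and the rows of $H$ are copies of $\eta=(I+A'A)^{-1/2}(X-A'\xi)$.

Let $H_1$ have rows $\eta-\mathbb E[\eta|L,y]$. Since $\Pi_J$ annihilates $\mathbf p_1,\dots,\mathbf p_J$, Lemma 3 (i) gives

$$|\Pi_J(H-H_1)|=O_p(\sqrt n\,\delta^m)=o_p(1).$$

Form $H_2$ from $H_1$ by setting rows of norm above $\log n$ to zero, recentering given $(L,y)$, and adding independent noise uniform on the ball of radius $1/n$. The rows of $H_1$ are sub-Gaussian, so $|H_2-H_1|=o_p(1)$. Also, by Lemma 3 (ii), replacing $AA'$ by its value under $P^0$ changes the first term by $O_p(n\delta^m)=o_p(\sqrt K)$.

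By Lemma 4, we may thus replace $G_J$ by

$$\Pi_J\{\mathbf y(I+A^0A^{0\prime})^{-1}\mathbf y'+H_2H_2'+W_J\}\Pi_J.$$

Given $(\mathbf L,\mathbf y)$, the rows of $H_2$ are independent, centered and bounded by $3\log n$. Since $n\log^4n/K\to0$, Lemma 5 lets us replace $H_2H_2'+W_J$ by an independent $\mathcal W_n(K-J)$ matrix.

The conditional law of the resulting matrix given $(\mathbf L,\mathbf y)$ is the same under both hypotheses. By Lemma 3 (iii), the two laws of $(\mathbf L,\mathbf y)$ are within $C\sqrt n\,\delta^m\to0$ in total variation. Hence $\Delta_J\to0$. Since $J$ is fixed, Step 1 gives $\Delta_0\to0$. □

### B.2. Lemmas.

**Lemma 3.** As $\delta\to0$, the following hold.

**(i):** Each coordinate of $\mathbb E[X-A'\xi|L,y]$ is within $O(\delta^m)$ in $L^2$ of the span of $p_1,\dots,p_J$.

**(ii):** The values of $\gamma_{jl}$, $a_j'a_l$ and $\delta|\beta_j|^2$ under $P^0$ and $P^1$ differ by $O(\delta^m)$.

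**(iii):** The Hellinger distance between the two laws of $(L,y)$ is $O(\delta^m)$.

**Lemma 4.** If $W\sim\mathcal W_n(N)$, $N\ge2n+10$, and $V$ is a fixed symmetric matrix, then $\mathrm{TV}(W+V,W)\le C|V|/\sqrt N$.

**Lemma 5.** Fix $d$. Let the $n\times d$ matrix $H$ have independent centered rows with bounded densities, supported in the ball of radius $\bar\eta\ge1$. Let $W\sim\mathcal W_n(N-d)$ be independent of $H$. If $n\bar\eta^4/N\to0$, then the law of $HH'+W$ is within $o(1)$ of $\mathcal W_n(N)$ in total variation, uniformly over such $H$.

**Proof of Lemma 3 (i).** We prove $|a_j|=O(\delta^{s_j})$ by induction. Assume this for indices up to $j\ge0$. Let $A_j$, $y_{(j)}$ and $\xi_{(j)}$ consist of the first $j$ rows, and put $v=A_j'y_{(j)}=\sum_{l\le j}a_ly_l$. Then

$$\mu_j:=\mathbb E[X-A_j'\xi_{(j)}|L,y_{(j)}]=(I+A_j'A_j)\psi_L(v)-v,$$

where, by Bayes' rule, $\psi_\ell(v)=\nabla_v\log\mathbb E[\mathbb I\{L=\ell\}e^{v'X-|A_jX|^2/2}]$.

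Fix $s\le m$. The derivatives of $\psi_\ell$ of any fixed order are bounded on $|v|\le1$, uniformly in small $\delta$. The event $|v|>1$ has probability $O(e^{-c/\delta^2})$, and $\psi_L(v)=\mathbb E[X|L,y_{(j)}]$ has bounded fourth moment. So, up to $O(\delta^s)$ in $L^2$, $\mu_j$ is a polynomial in $v$ with bounded coefficients depending on $L$. When it is expanded in $y$, a monomial of weight $k$ has coefficient $O(\delta^k)$. Hence $\mu_j$ is within $O(\delta^s)$ of the span of the monomials of weight less than $s$.

Now $a_{j+1}=\delta\mathbb E[\mu_jf_{j+1}]$, and $f_{j+1}$ is orthogonal to all monomials of weight less than $s_{j+1}-1$. Taking $s=s_{j+1}-1$ completes the induction. Taking $j=J$ and $s=m$ gives the conclusion.

**Proof of Lemma 3 (ii).** Call a scalar *matched* if it is bounded and its values under $P^0$ and $P^1$ differ by $O(\delta^m)$. For every tree $T$, the scalar $\delta^{|T|-1}t_T$ is matched: its values agree if $|T|\le m$, and both are $O(\delta^m)$ otherwise.

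Call a vector *admissible* if it is a finite combination of the vectors $\delta^{|T|}\tau_T$ with matched coefficients. If $v_1,\dots,v_q$ are admissible, then (10) shows that

$$\mathbb E\Big[\mathbb I\{L=\ell\}\prod_lv_l'X\Big]\ \text{ and }\ v_1'v_2/\delta\ \text{ are matched},\qquad\delta\,\mathbb E\Big[\mathbb I\{L=\ell\}X\prod_lv_l'X\Big]\ \text{ is admissible}.\tag{12}$$

Suppose $a_1,\dots,a_{j-1}$ are admissible. Integrating out $\xi$ and using (12), we see that the Gram matrix of $p_1,\dots,p_j$ has matched entries. It has a nonsingular limit as $\delta\to0$, so the coefficients of $f_j$ are matched. By (12) again, $\gamma_{jl}$ is matched and $\delta\beta_j$ is admissible. Thus $a_j$ is admissible. The conclusion follows by induction and (12).

**Proof of Lemma 3 (iii).** Relative to counting measure times $N(0,I_J)$, the density of $(L,y)$ is

$$q(\ell,y)=\mathbb E[\mathbb I\{L=\ell\}e^{y'AX-|AX|^2/2}].$$

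Its coefficients in the orthonormal Hermite basis are $\mathbb E[\mathbb I\{L=\ell\}(AX)^\alpha]/\sqrt{\alpha!}$. Those of degree less than $m$ are matched, by (12). The squares of those of degree $k$ sum to at most $(\mathbb E|AX|^k)^2/k!\le(C\delta^2)^k$. So the two densities differ by $O(\delta^m)$ in $L^2$.

By Jensen's inequality, $q\ge c$ on $|y|\le1/\delta$. The complement has probability $O(e^{-c/\delta^2})$ under both laws. The Hellinger bound follows. □

**Proof of Lemma 4.** The density $p$ of $W$ is proportional to $\det(W)^{(N-n-1)/2}e^{-\operatorname{tr}W/2}$. It is twice continuously differentiable when extended by zero. Hence $\mathrm{TV}\le\frac12\int|\partial_Vp|\le\frac12\sqrt{\mathcal I}$, where $\mathcal I$ is the Fisher information for a shift along $V$:

$$\mathcal I=-\mathbb E[\partial_V^2\log p]=\frac{N-n-1}2\,\mathbb E\operatorname{tr}(W^{-1}VW^{-1}V)\le\frac N2\operatorname{tr}(\mathbb E[W^{-2}]V^2).$$

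Now use $\mathbb E[W^{-2}]=(N-1)I/\{(N-n)(N-n-1)(N-n-3)\}$ (von Rosen, 1988). □

**Proof of Lemma 5.** The matrix $HH'+W$ is distributed as the Gram matrix of $(H,E)O$, where $E$ is standard normal and $O$ is Haar distributed. We compare $(H,E)O$ with a standard normal $n\times N$ matrix.

Let $V,V_*$ be independent uniform orthonormal $d$-frames in $\mathbb R^N$, and put $R=V'V_*$. The second moment of the likelihood ratio is

$$\mathbb E_R\prod_{i=1}^n\mathbb E[\mathcal M_R(\eta_i,\eta_i^*)].$$

Here $\eta_i,\eta_i^*$ are independent copies of row $i$ of $H$. The function $\mathcal M_R$ is the density of two standard normal vectors with cross covariance $R$, relative to an independent pair.

In one dimension, with correlation $\rho\in[0,1)$,

$$\sqrt{1-\rho^2}\,\mathcal M_\rho(s,t)=\exp\Big\{\frac{2\rho(1-\rho)st-\rho^2(s-t)^2}{2(1-\rho^2)}\Big\}\le\exp\Big\{\frac{\rho st}{1+\rho}\Big\}.$$

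Let $\mathcal D=\det(I-R'R)$. The singular value decomposition gives $\mathcal M_R(\eta,\eta^*)\le\mathcal D^{-1/2}\exp(\eta'\tilde R\eta^*)$ for a matrix $\tilde R$ with $\|\tilde R\|\le\|R\|$. The exponent is centered and bounded by $\|R\|\bar\eta^2$. By Hoeffding's lemma and $e^{\|R\|^2}\le\mathcal D^{-1}$, the second moment is at most $\mathbb E[\mathcal D^{-s}]$, where $s=n(1+\bar\eta^4)/2$.

The variable $\mathcal D$ has Wilks' distribution. It is a product of independent Beta$(k_i,d/2)$ variables with $k_i=(N-d-i+1)/2$, $i\le d$ (Anderson, 2003, Section 8.4). Since $s/N\to0$,

$$\mathbb E[\mathcal D^{-s}]=\prod_{i=1}^d\frac{\Gamma(k_i-s)\Gamma(k_i+d/2)}{\Gamma(k_i)\Gamma(k_i+d/2-s)}\to1.$$

So the $\chi^2$ divergence tends to zero, and hence so does the total variation distance. □

## Appendix C. Proofs for theoretical application

Both examples satisfy Condition D in dimension $K+1$, with a constant depending only on $B$. In Example 2, the eigenvalue bound follows from $\mathbb E[\pi V^2]\ge(\mathbb EV^2)^2/\mathbb E[V^2/\pi]$ with $V=(1,X')v$. The term $\mathbb E[h]$ is estimated by a sample mean. Theorem 1 (i) thus gives

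$$R_{n,K}\le Cn^{-c/\log(2+K/n)}.\tag{13}$$

### C.1. Proof of Theorem 3.

First, we show that $\mathcal K=\{(t^{(m)}(P),\theta(P)):P\in\bigcup_d\mathcal P_d\}$ is compact. Two operations preserve the model, Condition G, $\theta$ and $t^{(m)}$.

- The map $P\mapsto P^{K,O}$.
- Orthogonal projection of $X$ onto a subspace that contains the slope part of $\lambda_*$ and all $\tau_T$ with $|T|\le m$. The weight is a function of the projected vector, and (10) shows that $t^{(m)}$ is unchanged.

So $\mathcal K$ is the image of $\mathcal P_{J+1}$. Any sequence in $\mathcal P_{J+1}$ has a subsequence along which $P$ converges weakly and $\lambda_*$ converges. The tails are uniformly sub-Gaussian, so Condition G, the model restrictions, $t^{(m)}$ and $\theta$ all pass to the limit. Hence $\mathcal K$ is compact.

Next, we prove the upper bounds. Let $v_n\to0$ be the bound in Theorem 2 (i), and define

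$$\hat\Theta=\{\vartheta:(t,\vartheta)\in\mathcal K\text{ for some }t\text{ with }|t-\hat t|\le v_n^{1/4}\}.$$

With probability at least $1-v_n^{1/2}$, this set contains $\Theta_m(t^{(m)}(P))$ and lies in the union of the $\Theta_m(t)$ over $|t-t^{(m)}(P)|\le2v_n^{1/4}$. Compactness of $\mathcal K$ gives (ii). It also gives $\operatorname{diam}\hat\Theta\le2\rho_m+o(1)$, uniformly in $\hat t$. Estimate $\theta\in[0,1]$ by the midrange of $\hat\Theta$, or by zero if the set is empty. This shows $\limsup R_{n,K}\le\rho_m$.

For the lower bounds, let $P^0,P^1\in\bigcup_d\mathcal P_d$ have the same $t^{(m)}$. Each $\bar P^i_{n,K}$ is a mixture over laws in $\mathcal P_K$ with parameter $\theta(P^i)$. Theorem 2 (ii) therefore implies (iii). It also gives

$$R_{n,K}\ge\tfrac12|\theta(P^0)-\theta(P^1)|\{1-\mathrm{TV}(\bar P^0_{n,K},\bar P^1_{n,K})\}=\tfrac12|\theta(P^0)-\theta(P^1)|-o(1).$$

Thus

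$$\liminf R_{n,K}\ge\rho_m\quad\text{whenever }K^m/n^{m+1}\to\infty.\tag{14}$$

Finally, we bound $\rho_m$. The sequence $K=\lceil n^{1+1/(m-1/2)}\rceil$ satisfies (5), so (13) gives $\rho_m\le Ce^{-cm}$.

For the other direction, let $\Sigma=\operatorname{diag}(1+k/m)_{k=0}^m$. Let $\mu^0$ have coordinates $\{2^{1-m}\binom mk\}^{1/2}$ at even $k$ and zero elsewhere. Define $\mu^1$ in the same way with odd $k$. Both are unit vectors. An $m$-th difference annihilates polynomials of lower degree, so they give the same $\mu'\Sigma^j\mu$ for $0\le j<m$. Their values of $q=\mu'\Sigma^{-1}\mu\in[\frac12,1]$ differ by

$$2^{1-m}\sum_{k=0}^m(-1)^k\binom mk\frac m{m+k}=2^{1-m}\binom{2m}m^{-1}\ge8^{-m}.$$

For each choice of $\mu$, let

$$X=(D+\zeta_0)\mu+\Sigma^{1/2}\zeta,\qquad DY=D\,\mathbb I\{\zeta_0>0\},$$

where $(\zeta_0,\zeta)$ is standard normal. Take $D=1$ in Example 1, and let $D$ be an independent fair coin in Example 2.

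These laws belong to $\mathcal P_{m+1}$. On $D=1$, the weight $\omega$ is the density ratio of $N(0,\Sigma+\mu\mu')$ to $N(\mu,\Sigma+\mu\mu')$. Tilting by $\omega$ shifts the mean of $\zeta_0$ to $-q/(1+q)$. Hence $\theta=\Phi(-q/(1+q))$ in Example 1, and $\theta=\frac14+\frac12\Phi(-q/(1+q))$ in Example 2, where $\Phi$ is the standard normal distribution function.

Wick's formula, applied to $\zeta$ at each vertex, splits a tree into paths with $\mu$ at both ends. So $t_T$ is a fixed polynomial in $\mu'\Sigma^j\mu$, $j\le|T|-2$. The two laws therefore have the same $t^{(m)}$, and $\rho_m\ge c\,8^{-m}$. □

### C.2. Proof of Corollary 1.

If $\limsup\log K/\log n\le1$, then $\log n/\log(2+K/n)\to\infty$, and (13) applies. Otherwise $K^m/n^{m+1}\to\infty$ along a subsequence for some $m$, and (14) applies.

The map $P\mapsto P^{K,O}$ preserves $\operatorname{Var}(X)=I$. For the second statement it thus suffices to find, for each $m$, two one dimensional laws with unit variance, equal $t^{(m)}$ and different $\theta$.

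In Example 1, take $X\sim N(1,1)$, $D=1$ and $w(x)=e^{1/2-x}$. In Example 2, take $X\sim N(0,1)$ and $w(x)=1/\pi(x)=1+e^x$. In both cases $\theta=\mathbb E[Dw(X)Y]$.

Project $w$ on polynomials of degree less than $m$, in $L^2$ of the measure $\mathbb P\{X\in\cdot\,,D=1\}$ restricted to $[0,1]$. The residual is bounded and nonzero. A multiple of it, extended by zero, is a function $\psi$ with

$$|\psi|\le\tfrac12,\qquad\mathbb E[D\psi(X)X^k]=0\ \ (0\le k<m),\qquad\mathbb E[D\psi(X)w(X)]\ne0.$$

Let $\mathbb P\{Y=1|X,D=1\}=\frac12\pm\psi(X)$. In one dimension, each entry of $t^{(m)}$ is a product of moments $\mathbb E[\mathbb I\{L=\ell\}X^k]$ with $k<m$. So the two laws have the same $t^{(m)}$ and different $\theta$. □

## References

[1] Alon, N., Yuster, R. and U. Zwick (1995) Color-coding, *Journal of the ACM*, 42, 844-856.

[2] Anderson, T. W. (2003) *An Introduction to Multivariate Statistical Analysis*, 3rd ed., Wiley.

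[3] Barvinok, A. (2016) *Combinatorics and Complexity of Partition Functions*, Springer.

[4] Bayati, M. and A. Montanari (2011) The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Transactions on Information Theory*, 57, 764-785.

[5] Bolthausen, E. (2014) An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model, *Communications in Mathematical Physics*, 325, 333-366.

[6] Bradic, J., Chernozhukov, V., Newey, W. K. and Y. Zhu (2019) Minimax semiparametric learning with approximate sparsity, arXiv:1912.12213.

[7] Celentano, M. and M. J. Wainwright (2023) Challenges of the inconsistency regime: novel debiasing methods for missing data models, arXiv:2309.01362.

[8] Chang, W. and A. K. Kuchibhotla (2026) Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470.

[9] Chen, X., Liu, L. and R. Mukherjee (2024) Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics, arXiv:2408.06103.

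[10] de la Peña, V. H. and E. Giné (1999) *Decoupling: From Dependence to Independence*, Springer.

[11] Good, I. J. (1960) Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes, *Proceedings of the Cambridge Philosophical Society*, 56, 367-380.

[12] Hansen, L. P. and R. Jagannathan (1991) Implications of security market data for models of dynamic economies, *Journal of Political Economy*, 99, 225-262.

[13] Hong, S., Li, W. and G. Pan (2026) High-dimensional precision matrix quadratic forms: estimation framework for $p>n$, arXiv:2601.03815.

[14] Kong, W. and G. Valiant (2018) Estimating learnability in the sublinear data regime, arXiv:1805.01626.

[15] Kozak, S., Nagel, S. and S. Santosh (2020) Shrinking the cross-section, *Journal of Financial Economics*, 135, 271-292.

[16] Liu, L., Wang, X. and Y. Wang (2023) Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity, arXiv:2305.04174.

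[17] Montanari, A. and A. S. Wein (2022) Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation, arXiv:2212.06996.

[18] Qiu, C. and T. Otsu (2022) Information theoretic approach to high dimensional multiplicative models: stochastic discount factor and treatment effect, *Quantitative Economics*, 13, 63-94. Comparisons refer to the working paper version.

[19] Robins, J., Li, L., Tchetgen, E. and A. van der Vaart (2008) Higher order influence functions and minimax estimation of nonlinear functionals, in *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, 335-421.

[20] Vershynin, R. (2018) *High-Dimensional Probability*, Cambridge University Press.

[21] Verzelen, N. and E. Gassiat (2018) Adaptive estimation of high-dimensional signal-to-noise ratios, *Bernoulli*, 24, 3683-3710.

[22] von Rosen, D. (1988) Moments for the inverted Wishart distribution, *Scandinavian Journal of Statistics*, 15, 97-109.

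[23] Wang, Y. and R. D. Shah (2020) Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders, arXiv:2011.08661.
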